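\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{A convex sufficient condition for $k$-contraction in Lurie systems and a partial converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-contraction of the feedback loop formed by a linear time-invariant system and a memoryless nonlinearity. Ofir, Ovseevich and Margaliot gave a sufficient condition based on a Riccati inequality with compound matrices. We replace this inequality by a linear matrix inequality~(LMI) and obtain a theorem that includes theirs. The LMI admits a partial converse: if one norm of the form~$|Q^{(k)}z|_2$ certifies $k$-contraction for all nonlinearities with gain at most~$7k-6$, then the LMI certifies it, in the same norm and with the same rate, for gain one. This factor does not depend on the number of states, inputs or outputs. For the Riccati inequality no finite factor suffices, already for~$k=2$ and three states. We also give a necessary and sufficient frequency-domain condition for solvability of the Riccati inequality. For a network of second-order agents with small damping~$a$, the LMI proves $2$-contraction for gains of order~$\sqrt a$, which is the optimal order, whereas the Riccati inequality requires gains of order~$a$.
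\end{abstract}

\noindent\textit{Keywords:} Contraction theory, Lurie systems, compound matrices, linear matrix inequalities, bounded real lemma, multi-stability.

\section{Introduction}
Let the linear time-invariant~(LTI) system $\dot x=Ax+Bu$, $y=Cx$, with $x\in\R^n$, $u\in\R^m$ and $y\in\R^q$, be driven by the feedback $u=-\Phi(t,y)$. This gives the Lurie system
\begin{equation}\label{eq:lurie}
\dot x=Ax-B\Phi(t,Cx).
\end{equation}
Many models of this form have several equilibria, which rules out contraction. They may still be $k$-contractive, meaning that the flow shrinks $k$-dimensional volumes at an exponential rate \citep{muldowney,wu}. The case~$k=2$ is of special interest: in the time-invariant case it forces each bounded solution to converge to some equilibrium \citep{li}.

\citet{oom22} proved that~\eqref{eq:lurie} is $k$-contractive if the LTI system satisfies an algebraic Riccati inequality with $k$th compounds, the $k$-ARI, and the Jacobian of~$\Phi$ satisfies a matching gain condition. \citet{oom24} added a dual gain condition, and \citet{osm} extended the argument to nonlinear subsystems and state-dependent metrics. For~$k=1$, the ARI is equivalent to a linear matrix inequality~(LMI), it loses nothing relative to scaled Euclidean norms, and the bounded real lemma tells exactly when it is solvable. It is natural to ask what remains of these three properties for~$k>1$; cf.\ the concluding discussion in \citet{oom24}.

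Several other conditions are known. \citet{smith} combined a bound on the trace of the Jacobian with a bound on its fastest decay rate; see also \citet{dalin}. \citet{cecilia} used two Lyapunov inequalities with prescribed inertia, and \citet{zoboli} gave conditions for sector-bounded and monotone nonlinearities. \citet{anikushin} viewed the compound variational equation as a feedback system and applied the frequency theorem to it, mainly for delay equations; see also \citet{romanov}. When the Jacobian ranges over a polytope, one can impose a Lyapunov inequality on the compound of each vertex; see, e.g., \citet{martini}. However, a ball of matrix gains is a polytope only when~$m=q=1$. Finally, \citet{matveev} characterized volume contraction of autonomous systems on compact invariant sets by the existence of a state-dependent metric. This is exact, but it is not a finite-dimensional test.

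Here, we prove three results.
\begin{itemize}
\item Theorem~\ref{thm:lmi} replaces the $k$-ARI by an LMI whose size is polynomial in~$n,m,q$ for fixed~$k$. It includes the main theorems of \citet{oom22,oom24}. For the class of nonlinearities with a given gain bound, the LMI is also implied by the inertia, trace and compound small-gain conditions stated in Proposition~\ref{prop:earlier}.
\item Theorem~\ref{thm:converse} is a converse relative to the norms~$|Q^{(k)}z|_2$ used by \citet{oom22}. No argument based on one such norm can handle a gain bound more than~$7k-6$ times larger than the LMI does. For each of the four earlier conditions the corresponding ratio is unbounded, already for~$n=3$ and~$k=2$ (Example~\ref{ex:gap}).
\item Theorem~\ref{thm:brl} is a bounded real lemma for the $k$-ARI. It shows that this inequality measures exactly the worst-case sum of unstable poles under \emph{dynamic} feedback, which explains its conservatism for memoryless feedback.
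\end{itemize}
The block multiplier in Theorem~\ref{thm:lmi} is a standard device in robust semidefinite programming \citep{btn,schererhol}, and Theorem~\ref{thm:converse} is in the spirit of the matrix cube theorem of \citet{btn}. The factor in that theorem grows with the rank of the coefficient matrices, and for fixed~$k\ge2$ these ranks grow with~$n$ in our problem. We use the structure of additive compounds to obtain a factor that depends on~$k$ alone.

Our notation is as follows. The Euclidean norm is~$|\cdot|_2$, or simply~$|\cdot|$, and $e_1,\dots,e_n$ is the standard basis of~$\R^n$. The singular values of~$M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and its spectral, Frobenius and nuclear norms are $\|M\|_2$, $\|M\|_F$ and $\|M\|_*=\sum_i\sigma_i(M)=\max_{\|\Delta\|_2\le1}\tr(\Delta^TM)$. The eigenvalues of a symmetric matrix~$S$ are $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$, and $S=S_+-S_-$ is its decomposition into positive and negative parts. For integers $i,j$, let $[i,j]:=\{i,\dots,j\}$.

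Section~\ref{sec:pre} collects the background, Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:app} applies them to a network.

\section{Preliminaries}\label{sec:pre}
The facts in this section are standard; see, e.g., \citet{muldowney} and \citet{tutorial}.

\subsection{Matrix compounds}
Fix~$k\in[1,n]$ and let $r:=\binom nk$. Let~$\cQ_j$ be the family of $j$-element subsets of~$[1,n]$. Vectors in~$\R^r$ are indexed by~$\cQ_k$ in lexicographic order. For $M\in\R^{n\times n}$, the \emph{multiplicative compound}~$M^{(k)}$ is the $r\times r$ matrix of minors of order~$k$, and the \emph{additive compound} is $M^{[k]}:=\frac{d}{d\varepsilon}(I+\varepsilon M)^{(k)}|_{\varepsilon=0}$. The eigenvalues of~$M^{[k]}$ are the sums of~$k$ eigenvalues of~$M$, and for an invertible~$T$,
\begin{equation}\label{eq:sim}
(TMT^{-1})^{[k]}=T^{(k)}M^{[k]}(T^{(k)})^{-1}.
\end{equation}

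Let $s(\beta,i):=(-1)^{\#\{j\in\beta\,:\,j<i\}}$. The $(\alpha,\alpha)$ entry of~$M^{[k]}$ is $\sum_{i\in\alpha}M_{ii}$. For $\beta\in\cQ_{k-1}$ and distinct $i,j\notin\beta$, the $(\beta\cup\{i\},\beta\cup\{j\})$ entry is $s(\beta,i)s(\beta,j)M_{ij}$. All other entries vanish. For $\beta\in\cQ_{k-1}$ and $\omega\in\cQ_{k+1}$, define $E_\beta,F_\omega\in\R^{n\times r}$ by
\[
(E_\beta z)_i:=s(\beta,i)z_{\beta\cup\{i\}}\ \ (i\notin\beta),\qquad
(F_\omega z)_i:=s(\omega,i)z_{\omega\setminus\{i\}}\ \ (i\in\omega),
\]
with the remaining entries equal to zero. Comparing entries gives
\begin{equation}\label{eq:split}
M^{[k]}=\sum_{\beta\in\cQ_{k-1}}E_\beta^TME_\beta
=\tr(M)I_r-\sum_{\omega\in\cQ_{k+1}}F_\omega^TM^TF_\omega .
\end{equation}

\subsection{Matrix measures}
The matrix measure of the Euclidean norm is $\mu_2(M)=\lambda_1(M+M^T)/2$, and that of the norm~$|Hz|_2$, with~$H\succ0$, is $\mu_{2,H}(M)=\mu_2(HMH^{-1})$. Thus $\mu_{2,H}(M)\le-\eta/2$ if and only if $H^2M+M^TH^2\preceq-\eta H^2$. By Ky Fan's maximum principle,
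\begin{equation}\label{eq:fan}
\mu_2(M^{[k]})=\max\Big\{\sum_{l=1}^kv_l^TMv_l\ :\ v_1,\dots,v_k\text{ orthonormal}\Big\}.
\end{equation}
A system with Jacobian~$J$ is $k$-contractive with rate~$\eta>0$ if $\mu(J^{[k]}(t,x))\le-\eta$ for all~$t,x$ and one matrix measure~$\mu$ \citep{wu}.

\section{Main results}\label{sec:main}
Assume that~$\Phi$ is $C^1$, and let $J_\Phi:=\partial\Phi/\partial y$. For an $m\times q$ matrix~$\Delta$, put $J_\Delta:=A-B\Delta C$. The Jacobian~$J(t,x)$ of~\eqref{eq:lurie} is~$J_\Delta$ with $\Delta=J_\Phi(t,Cx)$. The \emph{gain} of~$\Phi$ is $\sup_{t,y}\|J_\Phi(t,y)\|_2$. A gain bound~$\gamma$ is reduced to one by replacing $(B,\Phi)$ with $(\gamma B,\Phi/\gamma)$.

Let $b_1,\dots,b_m$ be the columns of~$B$ and $c_1^T,\dots,c_q^T$ the rows of~$C$. Given a symmetric $\cP\in\R^{r\times r}$, write
\[
\cL(M):=\cP M^{[k]}+(M^{[k]})^T\cP .
\]

\begin{Theorem}\label{thm:lmi}
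Fix~$k\in[1,n]$ and $\eta_1,\eta_2\in\R$. Let $\cP\succ0$ and $Z=[Z_{ij}]_{i,j=1}^{m+q}\succeq0$, with $r\times r$ blocks~$Z_{ij}$, satisfy
\begin{equation}\label{eq:lmi}
\begin{gathered}
Z_{i,m+j}+Z_{m+j,i}=\cL(b_ic_j^T),\qquad i\in[1,m],\ j\in[1,q],\\
\cL(A)+\eta_1\cP+\sum_{i=1}^{m+q}Z_{ii}\preceq0 .
\end{gathered}
\end{equation}
Suppose that at every~$(t,y)$ at least one of the inequalities
\begin{equation}\label{eq:gain}
\sum_{i,j=1}^q(J_\Phi^TJ_\Phi-I_q)_{ij}Z_{m+i,m+j}\preceq-\eta_2\cP,\qquad
\sum_{i,j=1}^m(J_\Phi J_\Phi^T-I_m)_{ij}Z_{ij}\preceq-\eta_2\cP
\end{equation}
holds. This is automatic, with~$\eta_2=0$, if the gain of~$\Phi$ is at most one. Then
\[
\mu_{2,\cP^{1/2}}(J^{[k]}(t,x))\le-(\eta_1+\eta_2)/2\quad\text{for all }t\ge0,\ x\in\R^n,
\]
so~\eqref{eq:lurie} is $k$-contractive whenever~$\eta_1+\eta_2>0$.
\end{Theorem}

For fixed~$\eta_1$, condition~\eqref{eq:lmi} is linear in~$(\cP,Z)$, and we call it the \emph{$k$-LMI}. To compare it with the $k$-ARI, define for an invertible~$T$
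\[
S(T):=TAT^{-1}+(TAT^{-1})^T+TBB^TT^T+(CT^{-1})^TCT^{-1}.
\]
As noted by \citet{oom22}, their $k$-ARI for the matrix~$Q\succ0$ is equivalent to
\begin{equation}\label{eq:ari}
\sum_{i=1}^k\lambda_i(S(Q))\le-\eta_1 .
\end{equation}
We call the $k$-LMI or the $k$-ARI \emph{strictly feasible} if it has a solution with~$\eta_1>0$.

\begin{Remark}\label{rem:contains}
Conditions~\eqref{eq:lmi} and~\eqref{eq:gain} do not depend on the coordinates. By~\eqref{eq:sim}, a solution for $(TAT^{-1},TB,CT^{-1})$ becomes a solution for~$(A,B,C)$ when the map $X\mapsto(T^{(k)})^TXT^{(k)}$ is applied to~$\cP$ and to every~$Z_{ij}$. To recover the theorems of \citet{oom22,oom24} we may therefore assume that their matrix~$Q$ is~$I_n$. Let $(g_1,\dots,g_{m+q}):=(b_1,\dots,b_m,c_1,\dots,c_q)$, and take
\[
\cP=I_r,\qquad Z_{ij}=(g_ig_j^T)^{[k]}=\sum_\beta(E_\beta^Tg_i)(E_\beta^Tg_j)^T.
\]
Then~$Z\succeq0$, the equalities in~\eqref{eq:lmi} hold, and the inequality in~\eqref{eq:lmi} is~\eqref{eq:ari}. The two inequalities in~\eqref{eq:gain} become
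\[
\sum_{i=1}^k\lambda_i\big(C^T(J_\Phi^TJ_\Phi-I)C\big)\le-\eta_2,\qquad
\sum_{i=1}^k\lambda_i\big(B(J_\Phi J_\Phi^T-I)B^T\big)\le-\eta_2,
\]
which are the gain conditions of those papers.
\end{Remark}

The next result starts from the \emph{conclusion} of the theorem of \citet{oom22}, however it was obtained, and produces a solution of the $k$-LMI.

\begin{Theorem}\label{thm:converse}
Fix~$k\in[1,n]$, $Q\succ0$ and~$\eta\in\R$. Suppose that
\begin{equation}\label{eq:hyp}
\mu_{2,Q^{(k)}}(J_\Delta^{[k]})\le-\eta/2\quad\text{for all }\Delta\in\R^{m\times q}\text{ with }\|\Delta\|_2\le7k-6 .
\end{equation}
Then the $k$-LMI has a solution with $\cP=(Q^2)^{(k)}$ and~$\eta_1=\eta$.
\end{Theorem}

The factor is~$1$ for~$k=1$ and~$8$ for~$k=2$. Remark~\ref{rem:lower} below shows that it cannot be replaced by a number smaller than~$\sqrt k$. If~$m=q=1$ then no factor is needed, and~$\cP$ may be arbitrary, because the $k$-LMI is equivalent to the two-vertex test. Indeed, if $W:=-\cL(A)-\eta_1\cP\succeq\pm\cL(BC)$ then one can take $Z_{11}=Z_{22}=W/2$ and $Z_{12}=Z_{21}=\cL(BC)/2$.

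We turn to the solvability of the $k$-ARI. For~$\nu\in\R$, let~$\cD_\nu$ be the set of real rational $m\times q$ matrices~$\Delta(s)$ that are analytic and satisfy $\|\Delta(s)\|_2\le1$ for $\re s\ge\nu$. Define
\[
h_\nu(\Delta):=\sum_j(\re s_j-\nu),\qquad h_\nu:=\sup_{\Delta\in\cD_\nu}h_\nu(\Delta),
\]
where the~$s_j$ are the zeros of $\det(sI-A+B\Delta(s)C)$ in $\re s>\nu$, counted with multiplicity. These are the closed-loop poles to the right of~$\nu$.

\begin{Theorem}\label{thm:brl}
For all real matrices~$A,B,C$ of compatible sizes and all~$\nu\in\R$,
\begin{equation}\label{eq:entropy}
\inf_{Q\succ0}\tfrac12\tr\big(S(Q)-2\nu I\big)_+=h_\nu .
\end{equation}
Moreover, for every~$k\in[1,n]$,
\begin{equation}\label{eq:kbrl}
\inf_{Q\succ0}\tfrac12\sum_{i=1}^k\lambda_i(S(Q))=\inf_{\nu\in\R}(k\nu+h_\nu).
\end{equation}
Hence the $k$-ARI is strictly feasible if and only if $k\nu+h_\nu<0$ for some~$\nu$.
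\end{Theorem}

We now compare the $k$-LMI with earlier conditions, each specialized to the class of nonlinearities with gain at most one. In (b) and~(c), the inequalities are required for all real~$\Delta$ with~$\|\Delta\|_2\le1$.

\begin{Proposition}\label{prop:earlier}
Each of the following conditions implies that the $k$-LMI is strictly feasible. Furthermore, (b) implies~(a).
\begin{enumerate}
\item[(a)] The $k$-ARI is strictly feasible \citep{oom22}.
\item[(b)] There are $P_0\succ0$, a symmetric~$P_1$ with $k-1$ negative and $n-k+1$ positive eigenvalues, and numbers $\nu_0,\nu_1$ with $\nu_1+(k-1)\nu_0<0$, such that $P_iJ_\Delta+J_\Delta^TP_i\prec2\nu_iP_i$ for $i=0,1$ \citep{cecilia}.
\item[(c)] There are $Q\succ0$ and $\theta\in\R$ such that $\mu_{2,Q}(-J_\Delta)\le\theta$ and $\tr J_\Delta+(n-k)\theta<0$ \citep[cf.][]{smith}.
\item[(d)] $A^{[k]}$ is Hurwitz and $\|\mathcal C(sI-A^{[k]})^{-1}\mathcal B\|_{H_\infty}<1$ for some real matrices $\mathcal B,\mathcal C$ such that $(B\Delta C)^{[k]}=\mathcal B\diag(\Delta,\dots,\Delta)\,\mathcal C$ for all~$\Delta$ \citep[cf.][]{anikushin}.
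\end{enumerate}
\end{Proposition}

None of (a)--(d) has a converse like Theorem~\ref{thm:converse}, as Example~\ref{ex:gap} at the end of this section shows. The proofs use two auxiliary results. The first is a form of the lemma of \citet{petersen}, and we include its short proof.

\begin{Lemma}\label{lem:pet}
Let $u,y$ be linear maps and~$w$ a quadratic form on a Euclidean space, with $|u(v)||y(v)|\le w(v)$ for all~$v$. If neither~$u$ nor~$y$ is identically zero, then $\tau|u|^2+\tau^{-1}|y|^2\le2w$ for some~$\tau>0$. If the assumed inequality is strict for~$v\neq0$, then the conclusion holds strictly for~$v\ne0$, with no restriction on~$u,y$.
\end{Lemma}
\begin{proof}
The function $g(\tau):=\max_{|v|=1}(\tau|u(v)|^2+\tau^{-1}|y(v)|^2-2w(v))$ tends to infinity as $\tau\to0$ and as $\tau\to\infty$, so it has a minimizer~$\tau$. The maximizing vectors~$v$ form the unit sphere of a subspace. By Danskin's formula for the one-sided derivatives of~$g$, the quadratic form $\tau|u|^2-\tau^{-1}|y|^2$ takes both a nonnegative and a nonpositive value on this sphere. Hence it vanishes at some~$v$ there, and $g(\tau)=2|u(v)||y(v)|-2w(v)\le0$. In the strict case, apply this to $w-\varepsilon|v|^2$. If~$u$ or~$y$ vanishes, take~$\tau$ large or small, respectively.
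\end{proof}

\begin{Definition}
Let~$N(z)$ be an $m\times q$ matrix of quadratic forms and~$w(z)$ a quadratic form. We write $N\lhd w$ if there are finitely many linear maps $u_l(z)\in\R^m$ and $y_l(z)\in\R^q$ such that
\[
N=\sum_lu_ly_l^T\quad\text{and}\quad\sum_l(|u_l|^2+|y_l|^2)\le2w .
\]
\end{Definition}
Such relations can be added. They are also preserved by a linear substitution for~$z$ and by changing the sign of~$N$. Let~$N_\cP(z)$ be the $m\times q$ matrix with entries $z^T\cP(b_ic_j^T)^{[k]}z$, and let $R(v):=(B^Tv)(Cv)^T$. By~\eqref{eq:split},
\begin{equation}\label{eq:N}
N_I(z)=\sum_{\beta\in\cQ_{k-1}}R(E_\beta z)=|z|^2(CB)^T-\sum_{\omega\in\cQ_{k+1}}R(F_\omega z).
\end{equation}

\begin{Lemma}\label{lem:rules}
\begin{enumerate}
\item[(i)] If~$M$ is a constant matrix and~$t$ is a linear form, then $t^2M\lhd\|M\|_*t^2$.
\item[(ii)] If $u,y$ are linear maps and $|u||y|\le w$, then $uy^T\lhd w$.
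\item[(iii)] If $N_\cP(z)\lhd-\frac12z^T(\cL(A)+\eta_1\cP)z$, then~\eqref{eq:lmi} holds for some~$Z\succeq0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Part~(i) follows from the singular value decomposition. Part~(ii) follows from Lemma~\ref{lem:pet}; if~$u$ or~$y$ vanishes, use the empty sum. For~(iii), write the $i$th entry of the stacked vector $(u_l(z),y_l(z))$ as~$g_{li}^Tz$, and set $Z_{ij}:=\sum_lg_{li}g_{lj}^T$. Then $Z\succeq0$, $z^T(Z_{i,m+j}+Z_{m+j,i})z=2N_\cP(z)_{ij}=z^T\cL(b_ic_j^T)z$, and $\sum_iz^TZ_{ii}z=\sum_l(|u_l|^2+|y_l|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lmi}]
If $\Gamma\succeq0$ then $\sum_{i,j}\Gamma_{ij}Z_{ij}\succeq0$, since for $\Gamma=gg^T$ this sum is $(g\otimes I_r)^TZ(g\otimes I_r)$. Let $\Delta=J_\Phi(t,Cx)$. Taking $\Gamma=\diag(0,I-\Delta^T\Delta)$ proves the assertion about gain at most one. Taking $\Gamma=[I_m\ \Delta]^T[I_m\ \Delta]$ and using the equalities in~\eqref{eq:lmi} gives
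\[
\sum_{i=1}^{m+q}Z_{ii}+\cL(B\Delta C)+\sum_{i,j=1}^q(\Delta^T\Delta-I)_{ij}Z_{m+i,m+j}\succeq0 .
\]
If the first inequality in~\eqref{eq:gain} holds, it follows that
\[
\cL(J)=\cL(A)-\cL(B\Delta C)\preceq\cL(A)+\sum_iZ_{ii}-\eta_2\cP\preceq-(\eta_1+\eta_2)\cP .
\]
If the second one holds, use $\Gamma=[\Delta^T\ I_q]^T[\Delta^T\ I_q]$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\kappa:=7k-6$. After a change of coordinates by~$Q$, followed by an orthogonal one, we may assume that~$Q=I_n$ and
\[
-\frac1{2\kappa}\Big(A+A^T+\frac\eta kI\Big)=D:=\diag(d_1,\dots,d_n),\qquad d_1\le\dots\le d_n .
\]
For $\alpha\subseteq[1,n]$, let $d_\alpha:=\sum_{j\in\alpha}d_j$ and $R_\alpha:=\sum_{j\in\alpha}R(e_j)$. By Lemma~\ref{lem:rules}(iii), it suffices to show that
\begin{equation}\label{eq:goal}
N_I(z)\lhd\kappa\sum_{\alpha\in\cQ_k}d_\alpha z_\alpha^2 .
\end{equation}
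Combining~\eqref{eq:hyp} with~\eqref{eq:fan} and maximizing over~$\Delta$ gives $\|\sum_lR(v_l)\|_*\le\sum_lv_l^TDv_l$ for all orthonormal $v_1,\dots,v_k$. In particular, $\|R_\alpha\|_*\le d_\alpha$ for $\alpha\in\cQ_k$. More generally, if $\beta\in\cQ_{k-1}$ and the entries of~$v$ vanish on~$\beta$, then
\begin{equation}\label{eq:local}
\big\||v|^2R_\beta+R(v)\big\|_*\le w_\beta(v):=\sum_{j\notin\beta}d_{\beta\cup\{j\}}v_j^2 .
\end{equation}
For~$k=1$ this reads $|B^Tv||Cv|\le v^TDv$, and Lemma~\ref{lem:rules}(ii) gives~\eqref{eq:goal}. Assume from now on that~$k\ge2$.

In Steps 1--3, fix $\beta\in\cQ_{k-1}$ and let $i=i(\beta)$ be the smallest index outside~$\beta$. Write $E_\beta z=te_i+v$, where $t=\pm z_{\beta\cup\{i\}}$ and~$v$ vanishes on $\beta\cup\{i\}$. Then
\begin{equation}\label{eq:three}
R(E_\beta z)=t^2R(e_i)+tG(v)+R(v),\qquad G(v):=(B^Te_i)(Cv)^T+(B^Tv)(Ce_i)^T .
\end{equation}

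\emph{Step 1.} We claim that
\begin{equation}\label{eq:step1}
\|R_\beta\|_*\le2d_{\beta\cup\{j\}}\quad\text{for every }j\notin\beta\cup\{i\}.
\end{equation}
Let~$p$ be a unit vector with $|p^TR_\beta|=\sigma_1(R_\beta)$. The plane spanned by $e_i,e_j$ contains a unit vector~$f$ with $p^TB^Tf=0$. Let $M:=R_\beta+R(f)$. Since $d_i\le d_j$, inequality~\eqref{eq:local} gives $\|M\|_*\le d_{\beta\cup\{j\}}$. As $p^TM=p^TR_\beta$, we have $\sigma_1(R_\beta)\le\|M\|_*$. As $R(f)$ has rank at most one, $\sigma_{l+1}(R_\beta)\le\sigma_l(M)$ for all~$l$, so $\sum_{l\ge2}\sigma_l(R_\beta)\le\|M\|_*$. Adding the two bounds proves~\eqref{eq:step1}.

\emph{Step 2.} For~$v$ vanishing on $\beta\cup\{i\}$, inequalities~\eqref{eq:local} and~\eqref{eq:step1} give
\[
|B^Tv||Cv|=\|R(v)\|_*\le w_\beta(v)+|v|^2\|R_\beta\|_*\le3w_\beta(v).
\]
Thus $R(v)\lhd3w_\beta(v)$.

\emph{Step 3.} Let $d:=d_{\beta\cup\{i\}}\ge0$. Applying~\eqref{eq:local} to $v+te_i$ and $v-te_i$, and subtracting the two matrices, yields $|t|\|G(v)\|_*\le dt^2+w_\beta(v)$ for all~$t\in\R$. Hence
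\[
\|G(v)\|_F^2\le\|G(v)\|_*^2\le4d\,w_\beta(v).
\]
Choose unit vectors $\hat u,\hat y$ with $B^Te_i\in\R\hat u$ and $Ce_i\in\R\hat y$. Then $(I-\hat u\hat u^T)G(v)(I-\hat y\hat y^T)=0$. Therefore the linear maps $y'(v):=G(v)^T\hat u$ and $u'(v):=(I-\hat u\hat u^T)G(v)\hat y$ satisfy
\[
G(v)=\hat u\,y'(v)^T+u'(v)\hat y^T,\qquad|y'(v)|^2+|u'(v)|^2=\|G(v)\|_F^2 .
\]
If~$d>0$ then $|t||y'|\le dt^2+|y'|^2/(4d)$, and likewise for~$u'$. Lemma~\ref{lem:rules}(ii) gives
\[
tG(v)\lhd2dt^2+w_\beta(v).
\]
This also holds if~$d=0$, as then~$G=0$.

\emph{Step 4.} We sum~\eqref{eq:three} over~$\beta$. For $\alpha\in\cQ_k$, let $\ell=\ell(\alpha)\ge0$ be the largest integer with $[1,\ell]\subseteq\alpha$. An index $j\in\alpha$ satisfies $j=i(\alpha\setminus\{j\})$ exactly when~$j\le\ell$. Thus~$z_\alpha$ plays the role of~$t$ for~$\ell$ sets~$\beta$, and is an entry of~$v$, up to sign, for~$k-\ell$ sets. The first terms in~\eqref{eq:three} add up to $\sum_\alpha z_\alpha^2R_{[1,\ell(\alpha)]}$. By~\eqref{eq:N}, Steps 2 and~3, and Lemma~\ref{lem:rules}(i),
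\[
N_I(z)\lhd\sum_\alpha\rho_\alpha z_\alpha^2,\qquad\rho_\alpha:=\big(2\ell+4(k-\ell)\big)d_\alpha+\|R_{[1,\ell]}\|_* .
\]
If~$\ell=0$ then $\rho_\alpha=4kd_\alpha$, and if~$\ell=k$ then $\rho_\alpha\le(2k+1)d_\alpha$. Both are at most~$\kappa d_\alpha$, since~$k\ge2$. If $0<\ell<k$ then
\[
R_{[1,\ell]}=-(k-\ell-1)R_\alpha+\sum_{j\in\alpha,\,j>\ell}R_{\alpha\setminus\{j\}} .
\]
By~\eqref{eq:step1}, each term of the last sum has nuclear norm at most~$2d_\alpha$. Hence $\|R_{[1,\ell]}\|_*\le(3(k-\ell)-1)d_\alpha$, and $\rho_\alpha\le(7k-5\ell-1)d_\alpha\le\kappa d_\alpha$. This proves~\eqref{eq:goal}.
\end{proof}

\begin{Remark}\label{rem:lower}
Let $n=2k$, $A=-\frac{\kappa}{2k}I_n$, $B=e_1$ and $C=[e_2\ \cdots\ e_n]^T$. The symmetric part of~$B\Delta C$ has eigenvalues $\pm\|\Delta\|_2/2$ and otherwise zero, so $\mu_2(J_\Delta^{[k]})\le0$ for $\|\Delta\|_2\le\kappa$. Suppose that~\eqref{eq:lmi} holds with $\cP=I_r$ and $\eta_1=0$, so that $\tr Z\le\kappa r$. Write $Z_{ij}=X_i^TX_j$ and $L_j:=(e_1e_j^T+e_je_1^T)^{[k]}=Z_{1j}+Z_{j1}$ for $j\in[2,n]$. The matrix~$L_j^2$ is diagonal. Its entry at~$\alpha$ is one if~$\alpha$ contains exactly one of $1,j$, and zero otherwise. Hence $\sum_jL_j^2=kI_r$, and
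\[
kr=2\sum_{j=2}^n\tr(L_jX_1^TX_j)\le\sum_{j=2}^n\big(k^{-1/2}\|X_1L_j\|_F^2+k^{1/2}\|X_j\|_F^2\big)=\sqrt k\,\tr Z .
\]
Thus $\kappa\ge\sqrt k$, so the best factor in Theorem~\ref{thm:converse} lies between~$\sqrt k$ and~$7k-6$.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{thm:brl}]
For a symmetric~$S$, $\frac12\sum_{i=1}^k\lambda_i(S)=\min_\nu\{k\nu+\frac12\tr(S-2\nu I)_+\}$, so~\eqref{eq:kbrl} follows from~\eqref{eq:entropy}. Replacing~$A$ by~$A-\nu I$, we may assume that~$\nu=0$. Let $f(T):=\frac12\tr S(T)_+$ and $\varphi:=\inf_{Q\succ0}f(Q)$. Since $S(OT)=OS(T)O^T$ for orthogonal~$O$, the number~$\varphi$ is also the infimum of~$f$ over all invertible~$T$.

\emph{Step 1: $h_0\le\varphi$.} By continuity of the closed-loop poles under the scaling $\Delta\mapsto\rho\Delta$, it suffices to consider $\Delta\in\cD_0$ with $H_\infty$ norm less than one. By the bounded real lemma \citep{zdg}, $\Delta$ has a stable realization with state~$\xi$, input~$y$ and output~$u$ such that
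\begin{equation}\label{eq:diss}
2\xi^T\dot\xi<|y|^2-|u|^2\quad\text{for }(\xi,y)\ne0 .
\end{equation}
Fix~$Q\succ0$, and let~$A_c$ be the matrix of the closed loop $\dot x=Ax-Bu$, $y=Cx$, in the coordinates~$(Qx,\xi)$. Its eigenvalues in $\re s>0$ are the~$s_j$. From~\eqref{eq:diss} and $-2x^TQ^2Bu\le|B^TQ^2x|^2+|u|^2$ we get $A_c+A_c^T\preceq\diag(S(Q),0)$. Let the columns of~$W$ be an orthonormal basis of the invariant subspace of~$A_c$ belonging to the~$s_j$. Then $2h_0(\Delta)=\tr(W^T(A_c+A_c^T)W)\le\tr S(Q)_+$.

\emph{Step 2: a worst-case feedback.} Suppose for now that~$C$ has full column rank and that~$f$ attains its infimum~$\varphi>0$. After a change of coordinates, $T=I$ is a minimizer. Put $S:=S(I)$. We have $2f(T)=\max_{0\preceq X\preceq I}\tr(XS(T))$. Let~$\mathcal X$ be the compact convex set of maximizers at~$T=I$. By Danskin's formula, the derivative of~$f$ at~$I$ in the direction $\Theta\in\R^{n\times n}$ is
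\[
\max_{X\in\mathcal X}\tr\big(\Theta\,[(A+BB^T)X-X(A+C^TC)]\big).
\]
This is nonnegative for every~$\Theta$. The matrices in square brackets form a compact convex set, so by the separation theorem this set contains zero. Thus some $X\in\mathcal X$ satisfies
\begin{equation}\label{eq:stat}
(A+BB^T)X=X(A+C^TC).
\end{equation}
Since~$X$ is a maximizer, $XS_+=S_+$ and $XS_-=0$, and hence $SX=XSX$. Write $X=VV^T$ with~$V$ of full column rank. Then $SV=VV^TSV$ and $K:=I-V^TV\succeq0$. By~\eqref{eq:stat}, there is a square matrix~$\Lambda$, of order at most~$n$, with
\[
(A+BB^T)V=V\Lambda,\qquad(A^T+C^TC)V=V\Lambda^T .
\]
Adding these gives $SV=V(\Lambda+\Lambda^T)$. Therefore $\Lambda+\Lambda^T=V^TSV$ and $\tr\Lambda=\frac12\tr(XS)=\varphi$. With $U:=B^TV$ and $Y:=CV$, we obtain
\[
K\Lambda+\Lambda^TK=V^TSV-V^T(A+A^T+2BB^T)V=Y^TY-U^TU .
\]
Thus~$K$ is the Pick matrix of a tangential interpolation problem, and we use the classical central interpolant \citep{bgr}:
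\[
\Delta(s):=-UM(s)^{-1}Y^T,\qquad M(s):=K(sI-\Lambda)+Y^TY .
\]
For $\re s\ge0$ we have $M+M^*=2(\re s)K+Y^TY+U^TU\succ0$, as~$Y$ has full column rank. So~$M(s)$ is invertible there. If $\zeta=M^{-1}Y^Ty$ then $|Y\zeta|^2+|U\zeta|^2\le2\re((Y\zeta)^*y)$, whence $|U\zeta|\le|y|$. This shows that $\Delta\in\cD_0$. Furthermore, $\Delta Y=-U+UM^{-1}K(sI-\Lambda)$, so
\[
(sI-A+B\Delta(s)C)V=\big(V+BUM(s)^{-1}K\big)(sI-\Lambda).
\]
Completing the columns of~$V$ to a basis, we see that $\det(sI-A+B\Delta(s)C)$ is $\det(sI-\Lambda)$ times a function analytic in $\re s\ge0$. Hence every eigenvalue of~$\Lambda$ in $\re s>0$ is a closed-loop pole, with at least the same multiplicity.

\emph{Step 3: $h_0\ge\varphi$.} We may assume that~$\varphi>0$. For $\varepsilon\in(0,1)$, let $B_\varepsilon:=[B\ \ \varepsilon I_n]$ and $C_\varepsilon:=[C^T\ \ \varepsilon I_n]^T$. The corresponding function satisfies $f_\varepsilon\ge f$ and $2f_\varepsilon(Q)\ge2\tr A+\varepsilon^2\tr(Q^2+Q^{-2})$. It therefore attains its infimum, and Step~2 applies. We obtain a contractive~$\Delta_\varepsilon$ such that, for every~$\theta>0$, the real parts of the zeros of
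\[
\chi_\varepsilon(s):=\det(sI-A+B_\varepsilon\Delta_\varepsilon(s)C_\varepsilon)
\]
in $\re s>\theta$ add up to at least $\varphi-n\theta$.

The upper left $m\times q$ block $\tilde\Delta_\varepsilon$ of~$\Delta_\varepsilon$ belongs to~$\cD_0$. Let $\tilde\chi_\varepsilon(s):=\det(sI-A+B\tilde\Delta_\varepsilon(s)C)$. By Montel's theorem, $\tilde\Delta_\varepsilon$ converges locally uniformly in $\re s>0$ along a sequence $\varepsilon\to0$. Since $B_\varepsilon\Delta_\varepsilon C_\varepsilon-B\tilde\Delta_\varepsilon C=O(\varepsilon)$ uniformly, $\chi_\varepsilon$ and~$\tilde\chi_\varepsilon$ have the same limit~$\chi$. The zeros of all these functions in $\re s>0$ lie in one bounded set. In particular, $\chi\not\equiv0$, so there are arbitrarily small~$\theta>0$ such that~$\chi$ has no zero on $\re s=\theta$. For such~$\theta$, Hurwitz's theorem shows that the zeros of both~$\chi_\varepsilon$ and~$\tilde\chi_\varepsilon$ in $\re s>\theta$ converge, with multiplicity, to those of~$\chi$. Hence $h_0\ge\varphi-n\theta$, and we let~$\theta\to0$.
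\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:earlier}]
Condition~(a) was treated in Remark~\ref{rem:contains}.

Assume~(b). By Lemma~\ref{lem:pet}, after multiplying each~$P_i$ by a positive number,
\[
P_iA+A^TP_i+P_iBB^TP_i+C^TC\prec2\nu_iP_i,\qquad i=0,1 .
\]
For~$k=1$, the inequality with~$i=1$ gives~(a). Let~$k\ge2$. We use the inertia theorem: if $PM+M^TP\prec0$, then the number of eigenvalues of~$M$ in $\re s>0$ equals the number of negative eigenvalues of~$P$, and none lie on $\re s=0$. It shows that~$A$ has~$k-1$ eigenvalues with real part in $(\nu_1,\nu_0)$, so $\nu_1<\nu_0$. Take a strictly contractive $\Delta\in\cD_{\nu_1}$, and realize it as in~\eqref{eq:diss} with $2\nu_1|\xi|^2$ added on the right. In the coordinates~$(x,\xi)$, the closed-loop matrix satisfies $\hat P_iA_c+A_c^T\hat P_i\prec2\nu_i\hat P_i$, where $\hat P_i:=\diag(P_i,I)$. Thus exactly~$k-1$ poles lie to the right of~$\nu_1$, and all lie to the left of~$\nu_0$. Therefore $k\nu_1+h_{\nu_1}\le\nu_1+(k-1)\nu_0<0$, and Theorem~\ref{thm:brl} gives~(a).

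Assume~(c), with~$Q=I_n$ after a change of coordinates. Maximizing over~$\Delta$ gives
\begin{equation}\label{eq:smith}
|B^Tv||Cv|\le v^T(A+\theta I)v,\qquad c:=\tr A+\|CB\|_*+(n-k)\theta<0 .
\end{equation}
The second expressions in~\eqref{eq:N} and~\eqref{eq:split}, with Lemma~\ref{lem:rules}(i) and~(ii), yield $N_I(z)\lhd c|z|^2-z^TA^{[k]}z$. Now apply Lemma~\ref{lem:rules}(iii) with $\eta_1=-2c$.

Assume~(d). The bounded real lemma gives $\cP\succ0$ with $\cL(A)+\cP\mathcal B\mathcal B^T\cP+\mathcal C^T\mathcal C\prec0$. If $\mathcal B_l,\mathcal C_l$ are the blocks of $\mathcal B,\mathcal C$, then $N_\cP(z)=\sum_l(\mathcal B_l^T\cP z)(\mathcal C_lz)^T$, and Lemma~\ref{lem:rules}(iii) applies again.
\end{proof}

\begin{Example}\label{ex:gap}
Each of (a)--(d) implies that~$J_\Delta^{[k]}$ is Hurwitz for every \emph{complex}~$\Delta$ with $\|\Delta\|_2\le1$. For~(a), and hence for~(b), this follows from $QJ_\Delta Q^{-1}+(QJ_\Delta Q^{-1})^*\preceq S(Q)$. For~(c), Lemma~\ref{lem:pet} extends the first inequality in~\eqref{eq:smith} to complex vectors, with a real part on the right. So all eigenvalues of~$J_\Delta$ have real part at least~$-\theta$, while $\re\tr J_\Delta\le\tr A+\|CB\|_*$. For~(d), it is the small gain theorem.

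Now take $n=3$, $k=2$, $\varepsilon\in(0,1)$, $B=\gamma[1\ \ 1\ \ 1]^T$ with~$\gamma>0$, and $C=[1\ \ {-1}\ \ 1]$. Let~$A$ be the diagonal matrix with $A^{[2]}=-\diag(\varepsilon,1,\varepsilon^{-1})$. Then
\[
(BC)^{[2]}=\gamma\begin{bmatrix}0&1&-1\\-1&2&-1\\-1&1&0\end{bmatrix},\qquad
N_I(z)=\gamma(2z_2^2-2z_1z_3)\lhd\gamma(\varepsilon z_1^2+2z_2^2+\varepsilon^{-1}z_3^2).
\]
Thus the $2$-LMI is strictly feasible, with~$\cP=I_3$, for every $\gamma<1/2$. On the other hand, with $\delta:=\gamma\Delta$,
\[
\det(-J_\Delta^{[2]})=1+2\delta+(\varepsilon-1+\varepsilon^{-1})\delta^2 .
\]
The product of the two roots is $\varepsilon/(1-\varepsilon+\varepsilon^2)\le4\varepsilon/3$, so one of them has modulus less than~$2\sqrt\varepsilon$. Hence all of (a)--(d) fail for $\gamma\ge2\sqrt\varepsilon$. As $\varepsilon\to0$, the $2$-LMI improves on each of them by an unbounded factor.
\end{Example}

\section{An application: $2$-contraction in a network of second-order agents}\label{sec:app}
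Consider~$p\ge2$ agents with positions $\theta\in\R^p$, connected all-to-all by springs and dampers:
\begin{equation}\label{eq:net}
\ddot\theta+a\dot\theta+L\big(\theta+(2-a)\dot\theta\big)=-\gamma\Phi(t,\theta).
\end{equation}
Here $L:=I_p-p^{-1}1_p1_p^T$, with~$1_p$ the vector of ones, $a\in(0,2)$, $\gamma>0$, and~$\Phi$ is any $C^1$ function with gain at most one. It need not be diagonal or a gradient. The coupling makes the relative motion critically damped, while the average position is damped only by~$a$. With $x=(\theta/2,\ \dot\theta+L\theta)$, this is the Lurie system with
\begin{equation}\label{eq:abc}
A=\begin{bmatrix}-L&I/2\\0&-L-a(I-L)\end{bmatrix},\qquad B=\begin{bmatrix}0\\\gamma I\end{bmatrix},\qquad C=\begin{bmatrix}2I&0\end{bmatrix}.
\end{equation}

\begin{Corollary}\label{cor:net}
The following hold for every~$p\ge2$.
\begin{enumerate}
\item[(i)] If $4\gamma+4\gamma^2/a<1$, then the $2$-LMI is strictly feasible and~\eqref{eq:net} is $2$-contractive. If also~$\Phi$ is time-invariant, then each bounded solution tends to an equilibrium.
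\item[(ii)] If $\gamma\ge\gamma_*:=\sqrt{2a}\,(1+a)/(2+a)$, then~\eqref{eq:net} is not $2$-contractive for some linear~$\Phi$ with gain at most one.
\item[(iii)] If $\gamma\ge a(2+a)$, then the $2$-ARI for~\eqref{eq:abc} is not strictly feasible.
\end{enumerate}
\end{Corollary}

\begin{Remark}
As $a\to0$, the three thresholds are asymptotic to $\sqrt a/2$, $\sqrt{a/2}$ and~$2a$. Thus the $2$-LMI is asymptotically within a factor~$\sqrt2$ of the true threshold for $2$-contraction, while the $2$-ARI misses its order.
\end{Remark}

\begin{proof}
(i) After an orthogonal change of the state coordinates, $A=\diag(A_0,A_1,\dots,A_1)$, with
\[
A_0=\begin{bmatrix}0&1/2\\0&-a\end{bmatrix},\qquad A_1=\begin{bmatrix}-1&1/2\\0&-1\end{bmatrix},
\]
and $B^Te_1=0$, $Ce_2=0$, $\gamma^{-2}|B^Tv|^2+|Cv|^2/4=|v|^2$. Let $t:=z_{\{1,2\}}$, and let~$z'$ be~$z$ with this entry set to zero. Since $\tr A_0=-a$, $\mu_2(A_0)\le1/4$ and $\mu_2(A_1)=-3/4$,
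\begin{equation}\label{eq:netA}
-z^TA^{[2]}z\ge at^2+|z'|^2/2 .
\end{equation}
Put $v_j:=E_{\{j\}}z'$. Then $|v_1|^2+|v_2|^2\le|z'|^2$ and $\sum_j|v_j|^2=2|z'|^2$. By~\eqref{eq:N},
\[
N_I(z)=-t(B^Te_2)(Cv_1)^T+t(B^Tv_2)(Ce_1)^T+\sum_jR(v_j).
\]
Choose $a'\in(0,a)$ with $4\gamma+4\gamma^2/a'<1$. In each of the first two terms, the product of the norms of the factors is at most $2\gamma|t||v_j|\le a't^2/2+2\gamma^2|v_j|^2/a'$. Also, $|B^Tv||Cv|\le\gamma|v|^2$. Lemma~\ref{lem:rules}(ii) gives
\[
N_I(z)\lhd a't^2+(2\gamma+2\gamma^2/a')|z'|^2 .
\]
By~\eqref{eq:netA} and Lemma~\ref{lem:rules}(iii), the $2$-LMI is strictly feasible. The remaining assertions follow from Theorem~\ref{thm:lmi} and \citet{li}.

(ii) Take unit vectors $f_0\in\ker L$ and $f_1\perp f_0$, and let $\Phi(\theta)=(\gamma_*/\gamma)(f_0f_1^T-f_1f_0^T)\theta$. The characteristic polynomial has the factor $s(s+a)(s+1)^2+\gamma_*^2$, which vanishes at $s=\pm\mathrm i\sqrt{a/(2+a)}$. Hence~$J^{[2]}$ is singular.

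(iii) By Theorem~\ref{thm:brl}, we must show that $2\nu+h_\nu\ge0$ for all~$\nu$. This is clear for~$\nu\ge0$, so let $\nu=-c<0$. If $c\ge1+a/2$, take~$\Delta=0$. The eigenvalues $0,-a,-1,-1$ of~$A$ give $h_\nu\ge4c-a-2\ge2c$. If $c<1+a/2$, take $\Delta(s)=-\frac{s}{s+2c}f_0f_0^T$, which belongs to~$\cD_\nu$. The closed-loop poles to the right of~$\nu$ include the nonnegative roots of $s\big((s+a)(s+2c)-\gamma\big)$. There are two of these, counted with multiplicity, because $\gamma\ge2ac$. Again $h_\nu\ge2c$.
\end{proof}

For a concrete case, take $\Phi(\theta)=[\sin\theta_1\ \cdots\ \sin\theta_p]^T$, so that~\eqref{eq:net} describes coupled pendula, and let $a=0.01$ and $\gamma=0.04$. The points $\theta=j\pi1_p$, $\dot\theta=0$, with $j\in\mathbb Z$, are equilibria, so the system is not contractive. Since $J_\Phi(0)=I$, the gain conditions of \citet{oom22,oom24} force $\eta_2\le0$. By~(iii), their theorems do not apply to the representation~\eqref{eq:abc}. However, $4\gamma+4\gamma^2/a=0.8$, so the network is $2$-contractive for any number of pendula. It remains so if~$\Phi$ is replaced by any other $C^1$ function with gain at most one.

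\section{Conclusion}
The $k$-ARI for Lurie systems can be replaced by a convex condition that is never more restrictive and can admit gains larger by an arbitrary factor. Relative to the norms~$|Q^{(k)}z|_2$, this condition loses at most a factor~$7k-6$ in the gain, whatever the dimensions of the system. The $k$-ARI itself is characterized exactly by the worst-case closed-loop poles under dynamic feedback.

We have not shown that the $k$-LMI is necessary for $k$-contraction in arbitrary norms. Its matrix~$Z$ has order $(m+q)\binom nk$, so it is best suited to small~$k$. The best factor in Theorem~\ref{thm:converse}, which lies between~$\sqrt k$ and~$7k-6$, remains to be determined.

\end{document}
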